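# The Price of Irrevocable Splits in Online Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

An online tree can add splits but cannot take them back. We determine what this costs. If the class posterior is within $K^{-s}$ of a tree with $K$ leaves for every $K$, an offline tree has excess risk $t^{-s/(2s+1)}$ after $t$ points, up to logarithms. For $s\le1$, the best exponent that an online random forest with stream partitioning can guarantee in every dimension is exactly $s/(2s+4)$, whatever its splitting rule and number of trees. Coordinating the trees helps. For $s$ in an explicit range, the $4$ becomes a constant decreasing to $3\sqrt3/2$ for a majority vote, and $(M+1)^{1+1/M}/M$ for a weighted average of $M$ trees.

## 1 Introduction

Online forests learn from a stream by splitting leaves as data arrive. A split made early must then serve for all later sample sizes. Denil, Matheson and de Freitas (2013) singled this out as the main obstacle to growing trees online. They proved that it does not prevent consistency, compared their forest with an offline one empirically, and left rates of convergence open.

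We ask whether any online forest can converge as fast as an offline tree, on the problems that trees approximate well. The answer is no, and we find the size of the loss. The offline exponent $s/(2s+1)$ becomes

$$
\frac{s}{2s+\Lambda(\theta)},\qquad \Lambda(\theta)=\frac{(1+\theta)^{1+\theta}}{\theta^{\theta}},
$$

where $\theta$ is the fraction of the trees that must be accurate for the forest to be accurate. No better exponent is possible for any $s$, and this one is attained up to an explicit threshold on $s$. For a forest of independent trees with $s=1$, the rate falls from $t^{-1/3}$ to $t^{-1/6}$.

The loss is not caused by greedy splitting or by limited memory. It occurs with uniformly distributed inputs, and it persists if the splitting rule knows the distribution. Good trees of different sizes can use almost disjoint sets of features, and a growing tree must keep all the splits it has made. On our hard distributions, a growing tree can achieve the exponent above at only about a fraction $\theta$ of the scales. This also shows how a forest can help: its trees can take turns.

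## 2 Related Work

The Hoeffding trees of Domingos and Hulten (2000) and the forests of Saffari et al. (2009) and Denil et al. (2013) grow by splitting leaves. Amoukou et al. (2026) give sequentially valid tests for committing to a split. Other methods restructure trees (Utgoff, 1989; Manapragada et al., 2018) or replace them (Gomes et al., 2017). Our results give a statistical reason for such operations even on stationary streams.

Mondrian forests (Lakshminarayanan et al., 2014) can be grown online and attain minimax rates over Hölder classes (Mourtada et al., 2020, 2021). Their partitions ignore the labels. Offline trees that are optimized using the labels have a stronger guarantee: they compete with the best tree of every size (Donoho, 1997; Chatterjee and Goswami, 2021; Xu et al., 2026). That guarantee is our benchmark.

When each cell has one prescribed subdivision, near-best trees can be built by successive refinement (Binev and DeVore, 2004). When the split direction is free, lower bounds are known for greedy rules (Blanc et al., 2020). We know of no earlier rate separation between offline trees and growing forests with arbitrary splitting rules.

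Several ingredients come from elsewhere. The constant $4$ is the competitive ratio of online bidding (Chrobak et al., 2008), and is the price of hierarchy for discrete $k$-center clustering (Arutyunova and Röglin, 2022). The function $\Lambda$ and staggered geometric schedules occur in parallel search (Bernstein et al., 2003; Kupavskii and Welzl, 2018). Lemma 11 is a version of the covering argument of Kupavskii and Welzl. Our hard distributions adapt the cheat sheets of Aaronson et al. (2016). We also use the neighbour counting of Lin and Jeon (2006) and the complexity regularization of Barron (1991). The main new step is to force the bidding problem on every axis-aligned tree, with independent features, so that its ratio appears in the exponent of the risk.

## 3 Online Forests with Irrevocable Splits

The data $(X_t,Y_t)$ are iid in $[0,1)^D\times\{0,1\}$, with posterior $\eta(x)=\mathbb P(Y=1\mid X=x)$.

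### 3.1 Tree Construction

A tree is a finite recursive partition of the cube by axis-aligned binary splits. We identify nodes with their boxes. A *growing tree* is a sequence $T_1,T_2,\dots$ in which each tree is obtained from the last by splitting leaves. Any number of successive splits may be made in one step.

### 3.2 Prediction

Following Denil et al. (2013), each point is assigned, independently of the data, to a *structure* stream or an *estimation* stream.

A *node estimate* is specified by a node $A$ and an integer $m$. It averages the labels of those among the last $m$ estimation points that lie in $A$, of which there must be at least one. The estimate $\hat\eta_t(x)$ of a tree is a convex combination of node estimates from nodes of $T_t$ containing $x$. Before the first estimation point we set $\hat\eta_t=1$.

The tree is *honest* if its splits and its coefficients do not use the labels of estimation points. They may use the structure stream, all the inputs, external randomness and the true distribution. The coefficients may also depend on $x$. The trees of Denil et al. with an unbounded fringe are honest.

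### 3.3 Forest Construction

A forest has a fixed number $M$ of honest growing trees. We consider four types.

In an **independent** forest the trees, with their stream assignments, are iid given the data. The combination rule is arbitrary, except that it predicts $1$ when all $M$ estimates exceed $1/2$. This covers the usual random forest.

In the other three types the trees share one stream assignment and may be coordinated.

- An **averaging** forest predicts $1$ if the mean of the estimates exceeds $1/2$.
- A **voting** forest, with $M$ odd, predicts $1$ if most of the estimates exceed $1/2$.
- A **weighted** forest predicts $1$ if a convex combination of the estimates exceeds $1/2$. The weights may depend on $x$, on $t$, and on anything else except the estimation labels.

Each type has a parameter $\theta$.

| Forest | $\theta$ | $\Lambda(\theta)$ |
|---|---|---|
| independent | $1$ | $4$ |
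| averaging | $1$ | $4$ |
| voting | $(M+1)/(2M)$ | decreases to $3\sqrt3/2$ |
| weighted | $1/M$ | $(M+1)^{1+1/M}/M$ |

We write $r=1+1/\theta$ and $\Lambda=\Lambda(\theta)$, so that $\Lambda=(1+\theta)r^\theta=r^{1+\theta}/(r-1)$.

### 3.4 A Staggered Splitting Mechanism

A *tree function* $f$ is constant on each leaf of a tree, and $K(f)$ denotes the number of leaves. Given $n\ge2$ points and $u\in[1,\infty]$, let $\hat f$ minimize

$$
\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\frac{16K(f)\log(8D(n+1)^2)}{n}+\frac{K(f)^{\Lambda}}{u}\tag{1}
$$

over tree functions with thresholds and values in $\{0,1/n,\dots,1\}$. The last term charges for the burden that the splits will place on later trees. For fixed $D$, dynamic programming over boxes and leaf counts finds $\hat f$ in polynomial time.

The *staggered forest* sends odd points to the structure stream and even points to the estimation stream. Put

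$$
u_i=u_0^{\,r^{i/M}},\qquad i=0,1,2,\dots,
$$

where $u_0\ge32$ is large enough that $u_1\ge4u_0$. Let $\hat f_i$ minimize (1) on the structure points with times in $(u_i/4,u_i/2]$, with $u=u_{i+\theta M}$.

At time $\lceil u_i\rceil$ the splits of $\hat f_i$ are grafted below every leaf of tree number $i\bmod M$. Each resulting leaf averages its estimation points that arrived after $u_i/2$. A leaf with no such points uses the average at the root.

A voting forest uses all $M$ trees. A weighted forest puts all its weight on the most recently grafted tree. For the independent and averaging types we use $M$ copies of the one-tree version. Pseudo-code is in Appendix A.

## 4 Theory

This section states the results and the steps leading to them. All proofs are in Appendix B.

Let $g^*$ be the Bayes classifier. The excess risk of a classifier $g$ is

$$
\mathcal E(g)=\int|2\eta-1|\,\mathbb I\{g\ne g^*\}\,d\mu,
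$$

where $\mu$ is the law of $X$. If $g$ thresholds an estimate $\hat\eta$ at $1/2$, then $\mathcal E(g)\le2\|\hat\eta-\eta\|$, with the norm of $L^2(\mu)$.

For $s>0$, let $\mathcal P(s,D)$ contain the distributions for which $X$ has density at most $2$ and, for every integer $K\ge1$, some tree function with at most $K$ leaves satisfies $\|f-\eta\|\le K^{-s}$.

**Theorem 1.** *Fix $s>0$, $M$, and one of the four types of forest.*

*(a) For every $\lambda\in(1,\Lambda)$ there are $D$ and $c>0$ such that every forest of this type satisfies*

$$
\sup_{\mathcal P(s,D)}\mathbb E\,\mathcal E(g_t)\ge c\,t^{-s/(2s+\lambda)}
$$

*for infinitely many $t$. This holds with $X$ uniform, even if the forest is told the distribution. For averaging forests, $D$ and $c$ do not depend on $M$.*

*(b) In every dimension the staggered forest, which does not know $s$, satisfies*

$$
\sup_{\mathcal P(s,D)}\mathbb E\,\mathcal E(g_t)\le t^{-b+o(1)},\qquad b=\min\left\{\frac{s}{2s+\Lambda},\ \frac{s}{(2s+1)r^{\theta}}\right\}.
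$$

*In particular, if $s\le s_\theta:=\theta/(2-2r^{-\theta})$, the best exponent attainable in every dimension is $s/(2s+\Lambda)$.*

We have $s_1=1$, and $s_\theta\ge1/2$ for voting forests. For weighted forests $s_\theta\ge1/(2\log(M+1))$, and for every $s$ the exponent $b$ tends to the offline exponent as $M\to\infty$. By part (a), no fixed $M$ reaches it in every dimension.

The next theorem drops honesty and all restrictions on the leaf values and the combination rule. It also uses a single distribution.

**Theorem 2.** *Fix $s>0$, $M$ and $\lambda\in(1,\Lambda(1/M))$. There are $D$ and a distribution in $\mathcal P(s,D)$, with $X$ uniform, for which the following holds. Take any $M$ growing trees with at most $Ct$ leaves each at time $t$, for some constant $C$. Let $g_t(x)$ depend on $x$ only through the $M$ leaves containing it. Then*

$$
\limsup_{t\to\infty}\,t^{s/\lambda}\,\mathbb E\,\mathcal E(g_t)=\infty .
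$$

This covers Hoeffding trees with constant leaf predictions, forests with a bounded fringe, and boosted sums of $M$ growing trees. It gives a polynomial separation from the offline rate whenever $2s+1<\Lambda(1/M)$.

### 4.1 The Upper Bound

We first control both the error and the size of a fitted tree.

**Proposition 3.** *Let $K^*=\min\{n^{1/(2s+1)},u^{1/(2s+\Lambda)}\}$. Uniformly over $\mathcal P(s,D)$, the minimizer of (1) satisfies*

$$
\mathbb E\|\hat f-\eta\|^2\le C(K^*)^{-2s}\log n,\qquad \mathbb E K(\hat f)\le CK^*\log n .
$$

Taking $u=\infty$ gives the known offline rate. By (4) below, this rate is unchanged if the leaves are refitted on held-out data. So honesty alone does not cause the loss in Theorem 1.

Call tree $i\bmod M$ of the staggered forest *fresh* during $u_i\le t<u_{i+\theta M}$. At every sufficiently large time, $\theta M$ trees are fresh.

**Proposition 4.** *Uniformly over $\mathcal P(s,D)$, a fresh tree satisfies $\mathbb E\|\hat\eta_t-\eta\|^2\le t^{-2b+o(1)}$.*

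### 4.2 The Hard Distributions

We build a posterior with $k$ levels of accuracy. Level $j$ can be reached directly by examining about $c_j$ features, but work spent on other levels does not help. Because the features are independent, the difficulty is to let a tree working at level $j$ also evaluate the coarser levels cheaply. Certificates make this possible.

The construction uses constants $\rho>1$, $p,\kappa\in(0,1)$ and integers $k,h,q,\tau$, all chosen in Appendix B.1. Put

$$
\delta=(1-p)^h,\qquad q_j=q\rho^j,\qquad c_j=q_j/p\qquad(1\le j\le k).
$$

**Bits.** Level $j$ has $q_j$ columns of $h$ bits each. Its *address* $w_j\in\{0,1\}^{q_j}$ records which columns contain a $1$.

**Certificates.** A certificate gives, for every column of every level, either a position in $\{1,\dots,h\}$ or the mark "empty". Within level $j$ it may use at most $2\delta q_j$ marks, and its positions must sum to at most $(1+\delta)c_j$, with each mark counted as $h$. It is *correct* if every listed position holds a $1$ and every marked column holds none. The bits are *typical* if a correct certificate exists.

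**Sheets.** For each $j$ and each $w\in\{0,1\}^{q_j}$ there is a variable, sheet $(j,w)$, whose value is either *blank* or a certificate. Let $S$ be the number of values. Sheet $(j,w_j)$ is the *addressed* sheet of level $j$. The level is *on* if this sheet holds a correct certificate. Let $\ell\in\{1,\dots,k+1\}$ be least such that levels $\ell,\dots,k$ are all on.

**Encoding.** Each bit and each sheet gets one coordinate, and $X$ is uniform on the resulting cube. For a large integer $R$, divide each coordinate into $R$ equal *periods*. Divide every period in the same way into *stripes*, one for each value of the variable. Sheet stripes have equal length, and the stripe for bit value $1$ takes a fraction $p$ of its period. The middle third of a stripe is its *core*.

Put $K_j=(3SR)^{\rho c_j}$, $a_j=K_j^{-s}$ and $a_{k+1}=0$. The posterior is $\eta_R=1/2+F$, where

$$
F(x)=\begin{cases}0&\text{if }\ell=k+1,\\ -\kappa a_\ell&\text{if }\ell\le k\text{ and the coordinate of sheet }(\ell,w_\ell)\text{ lies in a core},\\ a_\ell&\text{otherwise.}\end{cases}
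$$

**Proposition 5.** *For all large $R$, this distribution belongs to $\mathcal P(s,D)$.*

### 4.3 The Lower Bound

Let $G$ be the set of points at which every sheet is blank and every coordinate lies in a core. Its volume does not depend on $R$. Let $X^*$ be uniform on $G$ and independent of everything else.

For a typical $x\in G$ and a level $j$, we define two nearby points. Fix a correct certificate as a function of the bits. To obtain $x'$, translate the coordinates of the addressed sheets of levels $j,\dots,k$, within their periods, to the stripe of this certificate. To obtain $x''$, move the level $j$ coordinate a further third of a stripe to the right. Then

$$
F(x')=-\kappa a_j,\qquad F(x'')=a_j .
$$

Both maps are injective piecewise translations, so they preserve volume.

Put $N_j=\lceil\lambda\rho c_j\rceil+1$ and $V_j=(\tau/R)^{N_j}$. A tree is *late* at $(x,j)$ if $x$ is typical and some node containing $x,x',x''$ is a leaf or has volume at most $V_j$. In a late tree,

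$$
\text{every node containing one of }x,x',x''\text{ contains all three or has volume at most }V_j.\tag{2}
$$

Property (2) passes to all earlier stages of the tree, since their nodes are among its nodes. This is where irrevocability is used.

**Proposition 6.** *There is a constant $\theta_1<\theta$ such that, for all large $R$ and every tree $T$,*

$$
\frac1k\sum_{j=1}^k\mathbb P\big(T\text{ is not late at }(X^*,j)\big)\le\theta_1 .
$$

Fix $\theta_2\in(\theta_1,\theta)$, and put $\beta=1-\theta_2$ and $t_j=\lceil R^{(2s+\lambda)\rho c_j}\rceil$. At time $t_j$, nodes containing both $x$ and $x'$ favour the wrong label at $x'$. Nodes of volume at most $V_j$ have too few points to detect the right one.

**Proposition 7.** *Fix $j$ and a typical $x\in G$, and consider time $t_j$. With probability $1-o(1)$ over the estimation inputs, uniformly in $x$ as $R\to\infty$, the following holds. Take any convex combination of node estimates from boxes containing $x'$. If it gives weight at least $\beta$ to boxes that contain $x$ or have volume at most $V_j$, then it exceeds $1/2$ with probability at least $1/48$ over the estimation labels.*

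Proposition 6 supplies enough late trees to control the forest, and Proposition 7 makes them err.

## 5 Discussion and Future Work

Irrevocable splits change the polynomial rate of convergence. Independent randomization and equal averaging do not improve the worst-case exponent. Staggering the growth of the trees improves it under voting, and brings it arbitrarily close to the offline exponent under weighting. A learner that may discard its tree recovers the offline rate by refitting whenever the sample size doubles.

These are asymptotic worst-case statements, and we report no experiments. The dimension of the hard distributions is fixed as $t\to\infty$, but it is very large and grows as $\lambda$ approaches $\Lambda$. For independent forests our constant decays exponentially in $M$. We have not determined the exponent in a given dimension.

For $s>s_\theta$ the two bounds in Theorem 1 differ. In this range the staggered forest must graft a tree before it has enough data to fit one of the desired size. We do not know whether this second loss is necessary. Our lower bounds also leave oblique splits open.

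## A Algorithm Pseudo-code

```
StaggeredForest(θ, M)
  start with M trees, each a single leaf
  for t = 1, 2, ...
    receive (X_t, Y_t)
    if t is odd and u_i/4 < t ≤ u_i/2 for some i:
      store the point in batch i
    if t is even:
      count the label in each root, leaf and pending leaf containing X_t
    if t = floor(u_i/2) for some i:
      minimize (1) on batch i with u = u_{i+θM}, then discard the batch
      form pending leaves, with zero counts, by intersecting the fitted
        partition with the leaves of tree i mod M
    if t = ceil(u_i) for some i:
      split the leaves of tree i mod M into its pending leaves
```

## B Proofs

### B.1 Notation and Constants

We write $|A|$ for the volume of a box, $A_d$ for its side in coordinate $d$, and $\bar F(A)$ for the mean of $F$ on $A$. Constants $c,C$ may change from line to line, and never depend on $t$, $n$, $u$ or $R$.

For the lower bounds, fix $s$, $\theta$ and $\lambda\in(1,\Lambda(\theta))$. Choose the remaining constants in this order.

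1. Take $0<\theta_0<\theta_1<\theta_2<\theta$ with $\Lambda_0:=\Lambda(\theta_0)>\lambda$.
2. Take a rational $\rho>1$ with $\lambda\rho^4\le\Lambda_0$.
3. Take $k$ with $(1+2\log_\rho\Lambda_0)/k\le\theta_1-\theta_0$.
4. Take $p<1/2$ small and then $h$ large, so that $\delta<1/3$ and
$$
\frac{1+\delta}{1-3\delta}\le\rho,\qquad 1+\delta+k(p+2\delta hp)\sum_{l=1}^k\rho^l<\rho.\tag{3}
$$
5. Take $q$ so that every $q_j$ is an integer. Take it large enough that $N_j\le\lambda\rho^2c_j$, and large enough for the proofs of Proposition 5 and Lemma 10. This fixes $S$ and $D$.
6. Take an integer $\tau$ with $(1+1/\tau)^D\le2$ and $2D/\tau\le1/(2k^2)$.
7. Put $p_0=\min\{p,1/S\}$, $c_*=\frac13(p_0/3)^D$, $\beta=1-\theta_2$ and $\kappa=\beta c_*$.

Finally $R\to\infty$. We always assume $R\ge\tau$ and $a_1\le1/4$.

### B.2 Preliminaries

Let $X_1,\dots,X_n$, with $1\le n\le t$, be iid uniform estimation inputs, numbered from the most recent. Give a node estimate $e=(A,m)$ the *size* $v(e)=m|A|$. A convex combination $\pi$ of node estimates has the form $\sum_i\omega_iY_i$, where the $\omega_i$ are nonnegative and sum to one. Put $\sigma^2=\sum_i\omega_i^2$.

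**Lemma 8.** *Fix a point $y$ and a function $F$ with $|F|\le a$, and let $L=(\log t)^{D+2}$. With probability $1-O(1/\log t)$, uniformly in $y$, $F$ and $n$, every convex combination from boxes containing $y$ satisfies*

*(i) $\pi\{e:v(e)\le v\}\le\sigma L\sqrt v$ for all $v\ge1$;*

*(ii) $\big|\sum_i\omega_iF(X_i)-\sum_e\pi_e\bar F(A_e)\big|\le a\sigma L^2$.*

*Proof.* Let $U_v=\{i: i\prod_d|X_{i,d}-y_d|\le v\}$. An estimate of size at most $v$ uses only points in $U_v$.

Each $|X_{i,d}-y_d|$ has density at most $2$ on $[0,1]$. So their product is at most $z\le1$ with probability at most $Cz(1+\log(1/z))^{D-1}$. Summing over $i$ gives $\mathbb E|U_v|\le Cv\log^Dt$.

Apply Markov's inequality at the powers of two up to $2t$. With probability $1-O(1/\log t)$ we get $|U_v|\le2vL$ for all $v\ge1$. Then (i) follows from

$$
\pi\{e:v(e)\le v\}\le\sum_{i\in U_v}\omega_i\le\sigma\sqrt{|U_v|}.
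$$

For (ii), let $0\le\phi\le1$. Every box lies between two boxes with corners in $t^{-1}\mathbb Z^D$ whose volumes differ by at most $2D/t$. Bernstein's inequality and a union bound over these boxes and over $m$ show that, with probability at least $1-1/t$,

$$
\Big|\sum_{i\le m}\phi(X_i)\mathbb I\{X_i\in A\}-m\int_A\phi\Big|\le C\big(\sqrt{m|A|\log t}+\log t\big)
$$

for all $A$ and $m$.

Use this with $\phi=1$ and $\phi=(F+a)/(2a)$. The sample mean of $F$ for an estimate $e$ is then within $Ca\sqrt{\log t/\max\{v(e),1\}}$ of $\bar F(A_e)$. When $v(e)=O(\log t)$, this follows instead from the trivial bound $2a$.

Group the estimates into $O(\log t)$ dyadic ranges of $\max\{v(e),1\}$ and apply (i) to each. The total error is at most $Ca\sigma L\log^{3/2}t$, which is at most $a\sigma L^2$ for large $t$. ∎

**Lemma 9.** *Let the $Y_i$ be independent Bernoulli variables with means in $[1/4,3/4]$. If $\sum_i\omega_i\mathbb EY_i\ge1/2-\sigma/16$, then $\mathbb P(\sum_i\omega_iY_i>1/2)\ge1/48$.*

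*Proof.* Let $W=\sum_i\omega_i(Y_i-\mathbb EY_i)$ have variance $\zeta^2$, so that $\zeta^2\ge3\sigma^2/16$. Each $Y_i$ has kurtosis at most $7/3$, so $\mathbb EW^4\le3\zeta^4$. Hölder's inequality gives $\mathbb EW^+=\mathbb E|W|/2\ge2z$, where $z=\zeta/(4\sqrt3)\ge\sigma/16$. Also $\mathbb EW^+\le z+\zeta\,\mathbb P(W>z)^{1/2}$. Hence $\mathbb P(W>z)\ge1/48$. ∎

We also use the inequality of Harris (1960): increasing events in independent Bernoulli variables occur together with probability at least the product of their probabilities.

### B.3 Proof of Proposition 3

Put $\xi_f=(Y-f(X))^2-(Y-\eta(X))^2$. Its mean is $\Delta_f=\|f-\eta\|^2$, and we write $\hat\Delta_f$ for its sample mean. Since $|\xi_f|\le1$ and $\mathbb E\xi_f^2\le4\Delta_f$,

$$
\mathbb Ee^{-\xi_f/8}\le1-\Delta_f/8+\Delta_f/16\le e^{-\Delta_f/16}.
$$

Let $\Gamma=\log(8D(n+1)^2)$. There are at most $(4D(n+1)^2)^K$ candidates with $K$ leaves, so $\sum_fe^{-K(f)\Gamma}\le1$. Summing the exponential moments and using Jensen's inequality gives

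$$
\mathbb E\sup_f\{\Delta_f/2-\hat\Delta_f-8K(f)\Gamma/n\}\le0 .
$$

Write $\operatorname{pen}(f)$ for the sum of the last two terms in (1). For every candidate $f$ it follows that

$$
\tfrac12\mathbb E[\Delta_{\hat f}+\operatorname{pen}(\hat f)]\le\mathbb E[\hat\Delta_{\hat f}+\operatorname{pen}(\hat f)]\le\Delta_f+\operatorname{pen}(f).
$$

Take an approximant with at most $K=\lceil K^*\rceil$ leaves and values in $[0,1]$, and round its thresholds and values to the grid. Routing changes on a set of probability $O(K/n)$, so $\Delta_f\le C(K^{-2s}+K/n)$. By the definition of $K^*$,

$$
\mathbb E[\Delta_{\hat f}+\operatorname{pen}(\hat f)]\le C(K^*)^{-2s}\log n .
$$

This proves the first claim. If $(K^*)^{2s+1}=n$, the second follows from the linear penalty. Otherwise $(K^*)^{2s+\Lambda}=u$, and it follows from the other penalty and Jensen's inequality. ∎

### B.4 Proof of Proposition 4

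Consider a fixed partition with $K$ cells and $n$ independent estimation points. Given that a cell $A$ holds $N$ points, its prediction has mean squared distance at most $1/(N+1)$ from $\mathbb E[Y\mid X\in A]$. This includes the case $N=0$. Since $\mathbb E[1/(N+1)]\le1/(n\mu(A))$,

$$
\mathbb E\|\hat\eta-\eta\|^2\le\|f-\eta\|^2+K/n\tag{4}
$$

for every $f$ that is constant on the cells.

Let $u_i\le t<u_{i+\theta M}=u_i^{r^\theta}$. The latest graft to tree $i\bmod M$ is $\hat f_i$, and its leaves draw on a window of at least $t/5$ estimation points. Condition on the structure stream and apply (4) with $f=\hat f_i$.

Batch $i$ has at least $u_i/16$ points. Proposition 3 therefore gives $\mathbb E\|\hat f_i-\eta\|^2\le Ct^{-2b}\log t$.

The number of leaves is at most the product of $K(\hat f_{i-lM})$ over $0\le l\le i/M$. The batches are disjoint, so these $O(\log\log t)$ factors are independent. Proposition 3 bounds the expectation of the product by

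$$
(C\log t)^{O(\log\log t)}\prod_{l\ge0}u_i^{\,r^{\theta-l}/(2s+\Lambda)}\le t^{\Lambda/(2s+\Lambda)+o(1)},
$$

because $\sum_{l\ge0}r^{\theta-l}=\Lambda$. Dividing by $t/5$ leaves $t^{-2s/(2s+\Lambda)+o(1)}$, as required. ∎

### B.5 Proof of Proposition 5

Fix $j$. We describe a procedure that either evaluates $F$ or finds that level $j$ is off.

1. Scan each column of level $j$ until its first $1$ or its end. Stop if this would take more than $(1+\delta)c_j$ queries. In that case no certificate is correct, and level $j$ is off.
2. Otherwise $w_j$ is known. Read its sheet and, unless it is blank, check its certificate. Stop if level $j$ is off.
3. A correct certificate reveals every address. Read and check the other addressed sheets. This determines $\ell$.

Checking one certificate takes at most $\sum_l(q_l+2\delta hq_l)=(p+2\delta hp)\sum_lc_l$ queries. By (3), for large $q$ the total number of queries is at most

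$$
(1+\delta)c_j+k+k(p+2\delta hp)\sum_lc_l\le\rho c_j .
$$

Implement a query by splitting its coordinate into thirds of stripes, of which there are at most $3SR$. This gives a tree with at most $K_j$ leaves. On each leaf either $F$ is constant, or level $j$ is off and $|F|\le a_{j+1}$.

Thus for $K_j\le K<K_{j+1}$ the uniform error is at most $a_{j+1}\le K^{-s}$. For $K\ge K_k$ it is zero. For $K<K_1$ the constant $1/2$ has error at most $a_1\le K^{-s}$. ∎

### B.6 Proof of Proposition 6

A box *resolves* coordinate $d$ if its side $A_d$ is shorter than $\tau/R$. Let $J(A,x)$ be the set of levels whose addressed sheet at $x$ is resolved by $A$. The first lemma says that each such level must be paid for separately.

**Lemma 10.** *Consider a finite partition of the cube into boxes, each resolving at most $N=N_j$ coordinates. Let $A$ be the cell of $X^*$. With probability at least $1-1/k^2$:*

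*(i) $X^*$ is typical;*

*(ii) $\sum_{l\in J(A,X^*)}c_l\le\rho N$;*

*(iii) every unresolved side $A_d$ contains the whole period of $X^*_d$.*

*Proof.* The law $P=\prod_dP_d$ of $X^*$ is a product of measures of period $1/R$. Under it the bits are iid Bernoulli$(p)$. Any probability measure of period $1/R$ gives an interval of length $y/R$ mass between $\lfloor y\rfloor/R$ and $\lceil y\rceil/R$. So two such measures agree on an unresolved side up to a factor $1+1/\tau$.

A column is empty with probability $\delta$, and its expected scan length is at most $1/p$. By the law of large numbers, listing the first $1$ of each nonempty column gives a correct certificate with probability tending to one as $q\to\infty$. This handles (i).

For (ii), let $H$ be the number of resolved bits equal to $1$. Put $\phi(z)=(1+\delta)^z/(1+\delta p)$. Let $P'$ be the product probability measure obtained from $P$ by reweighting each bit $Z_d$ by $\phi$. Its factors are also periodic, so

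$$
\mathbb E\prod_{\text{resolved bits }d}\phi(Z_d)=\sum_A\prod_{d\text{ resolved}}P'_d(A_d)\prod_{d\text{ unresolved}}P_d(A_d)\le2\sum_AP'(A)=2 .
$$

Thus $\mathbb E(1+\delta)^H\le2e^{\delta pN}$, and

$$
\mathbb P\big(H>(1+\delta)pN\big)\le2\exp\big(-pN[(1+\delta)\log(1+\delta)-\delta]\big).\tag{5}
$$

Now condition on $A$ and on the values of its resolved bits. The unresolved bits remain independent, and each is $0$ with probability at least $(1-p)/(1+1/\tau)$. So a column with no resolved $1$ is empty with probability at least $\delta/2$.

Let $H_l$ count the resolved ones in level $l$, and suppose $H_l<(1-3\delta)q_l$. An address with at most $2\delta q_l$ zeros requires at least $\delta q_l$ columns with no resolved $1$ to be nonempty. Its conditional probability is therefore at most $(1-\delta/2)^{\delta q}$.

Typical points have only such addresses, and $A$ resolves at most $N$ sheets. Hence

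$$
\mathbb P\big(X^*\text{ is typical and }H_l<(1-3\delta)q_l\text{ for some }l\in J(A,X^*)\big)\le N(1-\delta/2)^{\delta q}.\tag{6}
$$

Since $N$ is of order $q$, the bounds (5) and (6) tend to zero as $q\to\infty$. Neither depends on $\tau$ or $R$. Take $q$ so large that these two events and the failure of (i) have total probability at most $1/(2k^2)$. Outside them,

$$
\sum_{l\in J(A,X^*)}c_l\le\frac{H}{p(1-3\delta)}\le\frac{1+\delta}{1-3\delta}N\le\rho N .
$$

Finally, an unresolved side has mass at least $\tau/R$ and partly covers at most two periods. So (iii) fails with probability at most $2D/\tau\le1/(2k^2)$. ∎

**Lemma 11.** *Let $J_1\subseteq\dots\subseteq J_k\subseteq\{1,\dots,k\}$ satisfy $\sum_{l\in J_j}c_l\le\Lambda_0c_j/\rho$ for every $j$. Call $j$ served if $J_j$ contains a level $l\ge j$. At most $\theta_0k+2\log_\rho\Lambda_0$ indices are served.*

*Proof.* We may assume $J_k$ is nonempty. Let $b_1<\dots<b_n$ be the distinct values of $c_{\max J_j}$ over nonempty $J_j$, and put $\Sigma_i=b_1+\dots+b_i$.

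If $j$ is served and $c_{\max J_j}=b_i$, nestedness gives $\rho\Sigma_i/\Lambda_0\le c_j\le b_i$. If there are any such $j$, their number is at most $\log_\rho(\Lambda_0b_i/\Sigma_i)$. For $i=1$ this is $\log_\rho\Lambda_0$.

The maximum of $y^{\theta_0}(1-y)$ on $[0,1]$ is $1/\Lambda_0$. For $i\ge2$, taking $y=\Sigma_{i-1}/\Sigma_i$ gives

$$
\Lambda_0b_i/\Sigma_i\le(\Sigma_i/\Sigma_{i-1})^{\theta_0}.
$$

The total count is therefore at most $\log_\rho\Lambda_0+\theta_0\log_\rho(\Sigma_n/\Sigma_1)$. Now use $\Sigma_n\le\Lambda_0c_k$ and $\Sigma_1\ge c_1$. ∎

*Proof of Proposition 6.* For each $j$, stop every branch of $T$ at its first node resolving $N_j$ coordinates, or at its leaf if there is no such node. The root resolves no coordinate, and a split changes only one side. So the resulting partition satisfies the hypothesis of Lemma 10.

Let $B_j$ be its cell containing $X^*$, and put $J_j=J(B_j,X^*)$. The $B_j$ decrease, so the $J_j$ increase. With probability at least $1-1/k$, the conclusions of Lemma 10 hold for all $j$. Lemma 11 then applies, because $\rho N_j\le\lambda\rho^3c_j\le\Lambda_0c_j/\rho$.

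Suppose $j$ is not served, and write $x=X^*$. The points $x,x',x''$ differ only in coordinates that $B_j$ does not resolve, and only within periods. By Lemma 10(iii), all three lie in $B_j$. This node is a leaf or has volume at most $V_j$, so $T$ is late.

The average probability of not being late is thus at most $\theta_0+(1+2\log_\rho\Lambda_0)/k\le\theta_1$. ∎

### B.7 Proof of Proposition 7

The negative part of $F$ was placed in the cores so that the biases of different trees cannot cancel.

**Lemma 12.** *Every box $A$ containing $x'$ has $\bar F(A)\ge-\kappa a_j$. If it also contains $x$, then $\bar F(A)\ge c_*a_j$.*

*Proof.* Split $A$ into the product sets $A^z$ on which the bits and sheets take given values $z$. If $\ell(z)=l\le k$, then on $A^z$ the function $F$ depends only on the coordinate $d$ of the addressed sheet of level $l$. The value $z_d$ is not blank.

Suppose the side $A_d$ contains a blank point. Then its intersection with each stripe of value $z_d$ is empty or reaches an end of that stripe. On such an interval the core takes at most half the length. Since $\kappa\le1/3$,

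$$
\int_{A^z}F\ge\frac{1-\kappa}{2}\,a_l|A^z|\ge\frac{a_l}{3}|A^z|.\tag{7}
$$

At $x'$ all sheets of levels below $j$ are blank, so (7) holds when $\ell(z)<j$. When $\ell(z)\ge j$ we have $F\ge-\kappa a_j$ pointwise. This proves the first claim.

If $x\in A$, then (7) holds whenever $\ell(z)\le k$. So $\int_AF\ge a_j|A^{z'}|/3$, where $z'$ gives the values at $x'$.

Every coordinate of $x'$ lies in a core. A side $A_d$ of length at most $1/R$ therefore lies inside the stripe of $x'_d$ or contains at least a third of it. In a longer side, periodicity gives the value $z'_d$ a fraction at least $p_0/2$. In all cases the fraction is at least $p_0/3$, so $|A^{z'}|\ge(p_0/3)^D|A|$. ∎

*Proof of Proposition 7.* Condition on the stream assignment, and apply Lemma 8 with $y=x'$, $a=a_1$ and $t=t_j$. Let $\pi_0$ be the weight on boxes of volume at most $V_j$. Lemma 12 and $\kappa=\beta c_*$ give

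$$
\sum_e\pi_e\bar F(A_e)\ge(\beta-\pi_0)c_*a_j-\kappa a_j\ge-\pi_0a_j .
$$

Lemma 8 now yields

$$
\sum_i\omega_iF(X_i)\ge-\sigma\Big(a_jL\sqrt{\max\{1,t_jV_j\}}+a_1L^2\Big).
$$

By the definitions, $a_j^2t_jV_j=O(1/R)$. Also $a_j\le a_1$, and $a_1$ decays as a power of $R$, while $L$ grows as a power of $\log R$. For large $R$ the right side is therefore at least $-\sigma/16$, and Lemma 9 applies. ∎

### B.8 Proof of Theorem 1

*Part (a).* Use the posterior $\eta_R$, and first suppose that the trees share a stream assignment. Define lateness using the trees at time $t_k$.

Average Proposition 6 over the trees and their randomness, and apply Markov's inequality. For some deterministic $j$,

$$
\mathbb P\big(\text{fewer than }\theta_2M\text{ trees are not late at }(X^*,j)\big)\ge1-\theta_1/\theta_2.\tag{8}
$$

Condition on everything except the estimation labels. By honesty this fixes the trees and all coefficients, and the labels remain independent with means $\eta_R(X_i)$. For large $R$, the events in (8) and Proposition 7 hold together with probability at least $(1-\theta_1/\theta_2)/2$.

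On their intersection, consider the prediction at time $t_j$ at the point $x'$ associated with $X^*$. If no estimation point has arrived, it is $1$. Otherwise (2) lets us apply Proposition 7 as follows.

- In an averaging forest, late trees carry weight at least $\beta$. The forest predicts $1$ with probability at least $1/48$.
- In a weighted forest, $\theta_2M<1$, so every tree is late. The same bound holds.
- In a voting forest, at least $(M+1)/2$ trees are late. Each votes for $1$ with probability at least $1/48$. These events are increasing in the labels, so by Harris's inequality they occur together with probability at least $48^{-M}$.

In each case,

$$
\mathbb P\big(X^*\text{ is typical and }g_{t_j}(x')=1\big)\ge c.\tag{9}
$$

For an independent forest, apply the averaging case to one tree. Let $Q$ be the conditional probability, given the data and $X^*$, that $X^*$ is typical and this tree's estimate at $x'$ exceeds $1/2$. Then $\mathbb EQ\ge c$. All $M$ estimates exceed $1/2$ with probability $\mathbb EQ^M\ge c^M$. So (9) holds here too, with a new constant.

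The Bayes label at $x'$ is $0$, and $x\mapsto x'$ preserves volume. Hence

$$
\mathbb E\,\mathcal E(g_{t_j})\ge2\kappa a_j|G|\,c\ge c'\,t_j^{-s/(2s+\lambda)} .
$$

Proposition 5 places the distribution in $\mathcal P(s,D)$. Since $t_j\ge t_1\to\infty$ as $R\to\infty$, this proves (a).

*Part (b).* By Proposition 4, a fresh tree has expected excess risk at most $t^{-b+o(1)}$. The independent, averaging and weighted versions all predict with one fresh tree.

In the voting version, $(M+1)/2$ trees are fresh. Wherever the vote differs from $g^*$, so does some fresh tree. The excess risk of the vote is therefore at most the sum of theirs.

Finally, since $\Lambda=(1+\theta)r^\theta$, the inequality $(2s+1)r^\theta\le2s+\Lambda$ is equivalent to $s\le s_\theta$. ∎

### B.9 Extension to Arbitrary Leaf Values

*Proof of Theorem 2.* Choose $\lambda'\in(\lambda,\Lambda(1/M))$, and run the construction with $\theta=1/M$ and with $\lambda'$ in place of $\lambda$.

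First fix $R$, and use the times $t_j=\lceil R^{\lambda'\rho c_j}\rceil$. The derivation of (8) did not use honesty. So for some $j$, with probability at least $1-\theta_1/\theta_2$, all $M$ trees are late at $(X^*,j)$.

At time $t_j$, the leaves of volume at most $V_j$ have total volume at most $CMt_jV_j=O(1/R)$. Thus $X^*$ avoids them with probability $1-O(1/R)$. When both events hold, (2) shows that $x'$ and $x''$ share a leaf in every tree. They receive the same prediction but have opposite Bayes labels. For large $R$ this gives

$$
\mathbb E\,\mathcal E(g_{t_j})\ge c\,a_j\ge c'\,t_j^{-s/\lambda'}.\tag{10}
$$

The argument applies to arbitrary random growing trees. Multiplying $F$ by a constant in $(0,1]$ changes only $c'$.

To obtain one distribution, add a coordinate $x_0$. Choose large integers $R_1<R_2<\cdots$ with $\log R_\nu/\nu\to\infty$ and $K_1(R_{\nu+1})\ge2K_k(R_\nu)$. Write $F_R$ for the function $F$ built with $R$ periods. On the slab $2^{-\nu}\le x_0<2^{1-\nu}$, set

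$$
\eta=\tfrac12+8^{-s}F_{R_\nu}.
$$

Given $K$, let $\nu$ be least with $K<K_k(R_\nu)$. Represent the earlier slabs exactly, which takes at most $2K$ leaves in total. Use at most $K$ leaves on slab $\nu$, and the constant $1/2$ on the remaining slabs. This tree has at most $4K$ leaves and uniform error at most $(8K)^{-s}$. A single leaf has error at most $8^{-s}$. Hence the distribution lies in $\mathcal P(s,D+1)$.

Now restrict the forest to a uniformly random value of $x_0$ in slab $\nu$. The sections are random growing trees with at most $Ct$ leaves, so (10) applies to them. For each large $\nu$ there is therefore a time $t\ge R_\nu$ with

$$
\mathbb E\,\mathcal E(g_t)\ge c\,2^{-\nu}t^{-s/\lambda'}.
$$

At this time $t^{s/\lambda}\,\mathbb E\,\mathcal E(g_t)\ge c\,2^{-\nu}R_\nu^{s/\lambda-s/\lambda'}$, which tends to infinity with $\nu$. ∎
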